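# Worst-case lower bounds for algebraic clique MIPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Naderi, Buchanan, and Walteros gave a mixed integer program (MIP) for the maximum clique problem that branch-and-bound solves in $O(1.62^d n)$ nodes, where $d$ is the degeneracy of the graph. We prove that, apart from the base of the exponent, no *algebraic model* has a better guarantee under variable branching. An algebraic model is a formulation written with a bounded number $r$ of vertex indices and without reading vertex labels. It may depend on the whole graph and on its degeneracy orientation, have any size, and contain general integer variables and semidefinite constraints. For all large $d$ and all $n\ge 3d$, we construct an unweighted graph on which every such model needs $2^{\Omega(d/r)}n$ nodes, even to bound the clique number within a prescribed constant factor. For fixed $r$, a bound of $2^{\Omega(d)}$ steps remains when the solver also has conflict learning, restarts, and lift-and-project cuts of rank up to a small multiple of $d$. Exponential bounds follow for algebraic models of vertex cover, coloring, and the asymmetric traveling salesman problem. No complexity assumptions are used.

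**Keywords** integer program · branch-and-bound · clique · degeneracy · conflict analysis · Lovász theta · counting logic

## 1 Introduction

The textbook integer program for the clique number of a graph $G=(V,E)$ is

$$\omega(G)=\max\Big\{\sum_{i\in V}x_i \;\Big|\; x_i+x_j\le 1 \text{ for all nonadjacent } i\ne j,\ \ x\in\{0,1\}^V\Big\}. \tag{1}$$

Naderi, Buchanan, and Walteros [25] showed how to reformulate it so that plain branch-and-bound has a strong guarantee. Their *conflict-Balas* model is solved in $O(1.62^d n)$ nodes. Under best-bound node selection it is solved in $O(2^g n)$ nodes, where $g=d+1-\omega$ is the clique-core gap [31]. They closed by asking what valid inequalities, the Lovász theta bound, or other formulations could guarantee.

Lower bounds for specific formulations leave this question open. So do lower bounds for extended formulations, which require one feasible region to serve many objectives. A clique MIP has just one objective and is built after the graph has been seen. It could even contain the inequality $\sum_i x_i\le\omega(G)$. A lower bound must therefore restrict how the MIP is obtained from the graph.

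We take our restriction from the way MIPs are written. Variables and constraints come in families indexed by a few vertices, and coefficients come from formulas that aggregate over a few more. We call such a formulation an *algebraic model*, and we call the number of vertex indices its *width*. Model (1), the conflict-Balas model, and the theta relaxation all have width at most five.

**Contributions for Branch-and-Bound.** Section 3 constructs the hard graphs. In Section 4, we show that every algebraic model of width $r$ needs $2^{\Omega(d/r)}n$ nodes on them, whichever variables are branched on (Theorem 1). Thus both factors in the guarantees of [25] are unavoidable in this class.

**Contributions for Conflict Learning.** Solvers reuse what they learn, so their reasoning need not form a tree. In Section 5, we prove a bound of $2^{\Omega(d)}$, for each fixed width, that allows such reuse together with many rounds of lift-and-project cuts (Theorem 2). Section 6 carries this bound to three other problems (Theorem 3).

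The results do not cover general split disjunctions, Gomory cuts, or pruning by symmetry. Nor do they cover models that read vertex labels. A superpolynomial bound for all polynomial-time constructible MIPs would imply $\mathrm P\ne\mathrm{NP}$.

## 2 Background and Literature Review

### 2.1 Graph terminology

A *minimum-degree ordering* is obtained by repeatedly deleting a vertex of least degree. The largest degree seen at a deletion is the degeneracy $d$. The ordering orients each edge toward its later endpoint, and we write $u\to v$ for the resulting arcs. This digraph is the input to a clique model.

A minimum-degree ordering of a disjoint union restricts to one on each part. Conversely, such orderings of the parts can be merged into one for the union, by always advancing in a part whose next vertex has least current degree.

### 2.2 Algebraic models

**Definition 1** An *expression of width $r$* assigns a value to each digraph and each tuple $(u_1,\dots,u_r)$ of its vertices. It is built by finitely many applications of these rules:

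1. The indicators $[u_i=u_j]$ and $[u_i\to u_j]$ are expressions.
2. Any function of finitely many expressions is an expression. This includes constants.
3. If $p$ is an expression, so is the multiset of values that $p$ takes as one index $u_i$ runs over $V$.

Rule 3 binds the index $u_i$, which may then be reused. We regard an expression as a function of its free indices. Rules 2 and 3 give sums, maxima, counts, and quantifiers. For fixed $n$, loops can be unrolled, so core numbers and the greedy coloring in reverse degeneracy order are also expressions. The language corresponds to $r$-variable counting logic [10]; see also [18].

**Definition 2** An *algebraic model of width $r$* specifies the following for each number $n$ of vertices.

- There are finitely many families of variables $z_a(u)$, $u\in V^{k_a}$, with $k_a\le r$. Each family is declared integer or continuous.
- A *form* with index tuple $v$ is a function
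$$F(v;z)=p_0(v)+\sum_a\sum_{u\in V^{k_a}}p_a(v,u)\,z_a(u),$$
where $a$ runs over some of the families and the coefficients are real-valued expressions of width $r$. The objective, to be maximized, is a form with empty index tuple.
- There are finitely many constraint families. A *linear* family requires $F(v;z)\ge0$ for all $v$. A *semidefinite* family requires, for all $v$, that a matrix with entries $F_{\ell\ell'}(v,s,s';z)$ be positive semidefinite. Its rows and columns are indexed by pairs $(\ell,s)$, where $\ell$ lies in a finite set and $s$ is a vertex tuple whose length depends on $\ell$.

It is a *clique model* if it attains the optimal value $\omega(G)$ for every graph $G$ and every minimum-degree ordering.

The number of families is not bounded, and the coefficients need not be efficiently computable. Feasible points need not represent cliques.

For example, the extended conflict constraints of the conflict-Balas model read

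$$[j\to u]\,[j\to v]\,[u,v\text{ distinct and nonadjacent}]\,\big(y(j)-w(j,u)-w(j,v)\big)\ge0 .$$

Three indices name the row and two name a column, so width five suffices. Unwanted variables are fixed to zero. The theta relaxation has width four, and each fixed level of the Sherali–Adams or Lasserre hierarchy over (1) has bounded width.

### 2.3 Branch-and-bound and conflict learning

A *box* is a finite set of bounds $z_j\le t$ or $z_j\ge t$, where $z_j$ is an integer variable and $t\in\mathbb Z$. In a branch-and-bound tree, the root has the box with no bounds. The two children of a node add $z_j\le t$ and $z_j\ge t+1$ to its box.

The tree *proves the bound $\theta$* if no leaf's continuous relaxation has a point of objective value at least $\theta+1$. This permits rounding of dual bounds. Every completed run on a clique model proves the bound $\omega(G)$.

For a convex set $K$, the lift-and-project closure [8] is

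$$P(K)=\bigcap_{j,t}\operatorname{conv}\big(\{z\in K\mid z_j\le t\}\cup\{z\in K\mid z_j\ge t+1\}\big),$$

taken over all integer variables $z_j$ and all $t\in\mathbb Z$. A box that consists of fixings of binary variables, those in $F_0$ to zero and those in $F_1$ to one, has the *no-good cut*

$$\sum_{j\in F_0}z_j+\sum_{j\in F_1}(1-z_j)\ge1 .$$

One box *implies* another if it contains each of the other's bounds or a tighter one.

**Definition 3** A *certificate* of length $N$ and rank $\sigma$ for the bound $\theta$ is a sequence of boxes $B_1,\dots,B_N$, where $B_N$ has no bounds and each $B_i$ is justified in one of two ways.

- *Branching.* For some integer variable $z_j$ and $t\in\mathbb Z$, each of $B_i\cup\{z_j\le t\}$ and $B_i\cup\{z_j\ge t+1\}$ implies an earlier box.
- *Bounding.* We have $P^\sigma(K)=\emptyset$. Here $K$ consists of the points of the relaxation that satisfy $B_i$, have value at least $\theta+1$, and satisfy the no-good cuts of earlier boxes.

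Listing the nodes of a tree from the leaves up gives a certificate of rank zero. In a general certificate, a box can be reused any number of times. This captures restarts and conflict analysis over integer bounds [1]. A bound found by propagation or reduced-cost fixing is a bounding step, and a resolution step is a branching step.

### 2.4 Known lower bounds

Exponential and subexponential tree-size bounds for particular formulations appear in [9, 14, 19]. Earlier, Chvátal [11] bounded recursive proofs for the stability number. Atserias [4] recently gave resolution lower bounds for clique formulas. Bounds on the size of extended formulations [16, 23, 24] and on their number of integer variables [28] allow arbitrary formulations, but these must be independent of the objective.

The closest work comes from finite model theory. Linear programs can be solved, and semidefinite programs approximated, in counting logic [3, 13]. Together with the construction of Cai, Fürer, and Immerman [10] and its gap version [5], this limits the strength of definable *relaxations*; see also [6]. Grädel et al. [20] obtained width and degree bounds in proof complexity that hold for every definable propositional encoding. Root gaps alone do not give node counts, since small unbalanced trees can outperform lift-and-project hierarchies [12]. We know of no earlier bound on branch-and-bound, with or without learning, for all algebraic models.

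Our proofs use several established ideas:

- the pseudo-expectation of Grigoriev [21] and Schoenebeck [29];
- the graph of Feige et al. [15];
- the comparison of a linear system with its homogeneous version, as in [5, 7, 26];
- the Prover–Delayer argument [27];
- the small-restriction switching argument of Segerlind, Buss, and Impagliazzo [30], which Alekhnovich [2] adapted to expanding linear systems.

Lemma 5 below is the step that connects these tools to an arbitrary model.

## 3 Hard Instances

### 3.1 Linear systems

**Lemma 1** *For each prime $q$ there are constants $\Delta\in\mathbb N$ and $\varepsilon\in(0,1)$ with the following property. For all large $m$, there is a system $A\xi=b$ of $m$ equations over $\mathbb F_q$ in at most $m$ unknowns, each left-hand side being a sum of three distinct unknowns, such that:*

*(a) each equation shares an unknown with at most $\Delta$ equations, itself included;*

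*(b) for every set $J$ of at most $\varepsilon m$ equations, at least $|J|/2$ unknowns occur in exactly one member of $J$;*

*(c) no assignment satisfies more than $3m/(2q)$ equations.*

*Proof* Let $C=13q\ln q$ and take $\nu=\lfloor m/C\rfloor$ unknowns. Draw $2m$ triples independently and uniformly. For $j\le\varepsilon m$ and small $\varepsilon$, the probability that some $j$ triples cover fewer than $7j/4$ unknowns is at most

$$\binom{2m}{j}\binom{\nu}{\lfloor 7j/4\rfloor}\Big(\frac{\lfloor 7j/4\rfloor}{\nu}\Big)^{3j}\le\big(C'(j/m)^{1/4}\big)^j,$$

where $C'$ depends only on $q$. These terms sum to $o(1)$ if $C'\varepsilon^{1/4}\le1/2$. When $j$ triples cover at least $7j/4$ unknowns, at least $2(7j/4)-3j=j/2$ are covered exactly once.

In expectation, a triple meets at most $18m/\nu\le19C$ others. By two applications of Markov's inequality, with probability at least $1/2$ there are $m$ triples that each meet at most $76C$ others. Keeping these gives (a) and (b).

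Now choose $b$ uniformly. By the Chernoff bound, a fixed assignment violates (c) with probability at most $e^{-m/(12q)}$. There are only $q^\nu\le e^{m/(13q)}$ assignments. □

Fix such a system and put $R=\lfloor\varepsilon m/4\rfloor$. Distances between unknowns refer to the graph in which two unknowns are adjacent when they share an equation. Parts (i)–(iii) of the next lemma are the construction of [21, 29].

**Lemma 2** *There are nonempty sets $L(U)\subseteq\mathbb F_q^U$, one for each set $U$ of at most $R$ unknowns, and a linear functional $\tilde{\mathbb E}$ on sums of real functions of at most $R$ unknowns each, such that:*

*(i) if $h$ depends only on $U$, then $\tilde{\mathbb E}h$ is the average of $h$ over $L(U)$;*

*(ii) members of $L(U)$ satisfy every equation whose unknowns lie in $U$;*

*(iii) $\tilde{\mathbb E}h^2\ge0$ if $h$ is a sum of functions of at most $R/2$ unknowns each;*

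*(iv) if $U_1,\dots,U_t$ have size at most $k$, total size at most $R$, and pairwise distances greater than $4k+2$, then $L(\bigcup_i U_i)=\prod_i L(U_i)$.*

*Proof* Write $|f|$ for the support size of a vector $f$. Call $f$ *derivable* if $|f|\le R$ and $f=A^{\mathsf T}\lambda$ for some $\lambda$ with $|\lambda|\le\varepsilon m$. By Lemma 1(b),

$$|\lambda|\le2|f|\le2R. \tag{2}$$

Since $4R\le\varepsilon m$, the same property shows that $\lambda$ is unique. Put $\beta(f)=\lambda\cdot b$. By (2), a linear combination of two derivable vectors is derivable whenever its support has size at most $R$, and $\beta$ respects the combination.

The derivable vectors supported in $U$ therefore form a subspace on which $\beta$ is linear. Let $L(U)$ be the nonempty affine space defined by $f\cdot\xi=\beta(f)$ for these $f$. This gives (ii).

Let $\zeta=e^{2\pi\mathrm i/q}$. For $|f|\le R$, define $\tilde{\mathbb E}\,\zeta^{f\cdot\xi}$ to be $\zeta^{\beta(f)}$ if $f$ is derivable and zero otherwise, and extend linearly. This value is the average of the character over $L(U)$ whenever $U$ contains the support of $f$. Hence (i) holds.

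For (iii), write $h=\sum_{|f|\le R/2}c_f\zeta^{f\cdot\xi}$. On these vectors, the relation "$f-f'$ is derivable" is an equivalence relation. Choosing a representative $f_Q$ of each class $Q$, we get

$$\tilde{\mathbb E}h^2=\tilde{\mathbb E}|h|^2=\sum_Q\Big|\sum_{f\in Q}c_f\,\zeta^{\beta(f-f_Q)}\Big|^2\ge0 .$$

For (iv), it suffices to split each derivable $f=A^{\mathsf T}\lambda$ supported in $\bigcup_iU_i$ into derivable vectors supported in single sets $U_i$. Let $J$ be the support of $\lambda$, and link two equations when they share an unknown. Different components of $J$ use disjoint unknowns, so we may assume that $J$ is connected.

Suppose the support of $f$ meets $s\ge2$ of the sets. Then $|J|\le2ks$ by (2). From each of these sets $U_i$, a path of distinct equations in $J$ leads to another one. The first $2k+1$ equations on this path use only unknowns within distance $2k+1$ of $U_i$. These groups of equations are disjoint for different $i$, so $|J|\ge(2k+1)s$, a contradiction. □

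A member $\alpha$ of $L(U)$ is a *partial solution* of size $|\alpha|=|U|$. By (i), its restrictions are partial solutions. Also by (i), if $U\subseteq U'$ and $|U'|\le R$, then all members of $L(U)$ have the same positive number of extensions in $L(U')$. The word *extension* will always mean an extension that is a partial solution.

### 3.2 Twisted pairs

**Definition 4** Digraphs $G$ and $H$ form a *twisted pair* if their vertex sets are partitioned into corresponding *fibers* $V_i$ and $V_i'$ with the following properties.

1. Each fiber has a *support* $U_i$ of at most six unknowns, and each $\xi\in L(U_i)$ determines a bijection $\pi_\xi:V_i\to V_i'$.
2. For $u\in V_i$, $v\in V_j$, and $\xi\in L(U_i\cup U_j)$, we have $u\to v$ in $G$ if and only if $\pi_\xi u\to\pi_\xi v$ in $H$.

Here $\pi_\xi u$ is computed from the restriction of $\xi$ to the support of the fiber of $u$. For a tuple $u$, let $U(u)$ be the union of the supports of its entries' fibers, and apply $\pi_\xi$ entrywise.

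Let $X_b$ be the graph whose vertices are the pairs $(e,a)$, where $e\in\{1,\dots,m\}$ and $a$ is an assignment to the three unknowns of equation $e$ that satisfies it. Two distinct vertices are adjacent when their assignments agree on shared unknowns. Define $X_0$ in the same way from $A\xi=0$. Then

$$\omega(X_b)\le 3m/(2q),\qquad \omega(X_0)=m. \tag{3}$$

The $q^2$ vertices of equation $e$ form an independent set. We take this set as a fiber, supported on the unknowns of $e$. By Lemma 2(ii), the maps

$$\pi_\xi(e,a)=(e,a-\xi) \tag{4}$$

send fibers of $X_b$ bijectively to fibers of $X_0$. They preserve agreement, and hence adjacency.

We now add vertices that control the orientation. Fix $\rho\ge1$ and a prime $q\ge2\rho$. Given $d$, put $D=\Delta q^2$ and $m=\lfloor d/(q^2+D)\rfloor$. A *block* consists of $X_b$ and a complete bipartite graph $K_{d,d}$. Every vertex of fiber $e$ is joined to the first $De$ vertices of one fixed side of $K_{d,d}$.

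A block has at most $3d$ vertices. For $n\ge3d$, let $G_{d,n}$ consist of $\lfloor n/(3d)\rfloor$ disjoint blocks and enough isolated vertices to reach $n$.

**Lemma 3** *For large $d$, the graph $G=G_{d,n}$ has degeneracy $d$ and satisfies $\rho\,\omega(G)+1\le m$. Orient $G$ by any minimum-degree ordering and choose a block. Then there is a graph $H$ with $\omega(H)\ge m$, oriented by a minimum-degree ordering, that forms a twisted pair with $G$. All fibers with nonempty support lie in the chosen block.*

*Proof* By (3), $\omega(G)\le3m/(2q)+2$, which gives the inequality.

Consider deletions in one block. Suppose $K_{d,d}$ is intact and $M$ vertices of $X_b$ remain. A vertex of $X_b$ has at most $D$ nonneighbors in $X_b$, counting itself. So a remaining vertex of fiber $e$ has degree in

$$[\,M+D(e-1),\ M+De-1\,].$$

These intervals are disjoint, increase with $e$, and lie below $d$. Vertices of $K_{d,d}$ have degree at least $d$. Every minimum-degree ordering therefore deletes fibers $1,\dots,m$ in turn and then $K_{d,d}$. In particular, the degeneracy is $d$.

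Obtain $H$ by replacing $X_b$ with $X_0$ in the chosen block. The same argument applies to the new block. Order its $K_{d,d}$ and all other blocks as in $G$, and merge the orderings.

In both graphs, edges between fibers of the chosen block point to the higher-numbered fiber, and edges between a fiber and $K_{d,d}$ point to $K_{d,d}$. Fibers contain no edges. Thus the maps (4) preserve arcs. Make every other vertex a singleton fiber with empty support. □

## 4 Worst-Case Analysis for Branch-and-Bound

Fix a twisted pair $G,H$ and an algebraic model of width $r$. Put $k=6r$ and assume $k\le R/4$. Let $z^*$ be a feasible solution of the MIP for $H$, with objective value $\tau$.

### 4.1 Transferring a solution

**Lemma 4** *Every expression $p$ of width $r$ satisfies $p^G(u)=p^H(\pi_\xi u)$ for all tuples $u$ and all $\xi\in L(U(u))$.*

*Proof* By extending $u$ and $\xi$, we may assume that $u$ has length $r$. Use induction on $p$. The claim holds for rule 1 by Definition 4, and rule 2 preserves it.

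For rule 3, let the bound index run over one fiber $V_j$. Fix an extension $\xi'$ of $\xi$ to $U(u)\cup U_j$. Then $\pi_{\xi'}$ maps $V_j$ bijectively to $V_j'$ and agrees with $\pi_\xi$ on the other entries of $u$. By induction, $V_j$ and $V_j'$ contribute the same multiset of values. Take the union over $j$. □

For a variable $z_j=z_a(u)$ of the MIP for $G$, define its *support* $W_j=U(u)$ and the function

$$Z_j(\xi)=z_a^*(\pi_\xi u),\qquad \xi\in L(W_j).$$

We have $|W_j|\le k$, and $Z_j$ is integer-valued if $z_j$ is an integer variable. Functions defined on a set $L(W)$ are extended by zero to all of $\mathbb F_q^W$.

For a partial solution $\alpha$ of size at most $R/4$, let $1_\alpha$ be the indicator of agreeing with $\alpha$, and put

$$\tilde{\mathbb E}_\alpha h=\tilde{\mathbb E}[1_\alpha h]\big/\tilde{\mathbb E}[1_\alpha],\qquad z_j^\alpha=\tilde{\mathbb E}_\alpha Z_j .$$

Thus $z_j^\alpha$ is the average of $Z_j$ over the extensions of $\alpha$ to $W_j$.

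**Lemma 5** *If $|\alpha|\le R/4$, then $z^\alpha$ is feasible for the continuous relaxation of the MIP for $G$ and has objective value $\tau$.*

*Proof* We claim that every form satisfies

$$F^G(v;z^\alpha)=\tilde{\mathbb E}_\alpha\big[F^H(\pi_\xi v;z^*)\big]. \tag{5}$$

Partition the index tuples of a variable family $a$ into *cells* $Q=V_{i_1}\times\dots\times V_{i_{k_a}}$. Let $Q'$ be the corresponding cell of $H$. The set $W=U(v)\cup U(u)$ is the same for all $u\in Q$. For each $\xi\in L(W)$, the map $\pi_\xi$ is a bijection from $Q$ to $Q'$. So Lemma 4 gives

$$\sum_{u\in Q}p_a^G(v,u)\,z_a^*(\pi_\xi u)=\sum_{u'\in Q'}p_a^H(\pi_\xi v,u')\,z_a^*(u').$$

By Lemma 2(i), the two sides have the same value under $\tilde{\mathbb E}_\alpha$. Summing over cells and families, and applying Lemma 4 to $p_0$, proves (5).

For the objective, (5) gives the value $\tau$. For a linear constraint, its right side is an average of nonnegative numbers.

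Now consider a semidefinite family. For each tuple $v'$ of $H$, the matrix at $z^*$ is the Gram matrix of some vectors $\Gamma_{v'}(\ell,s)$. By (5), the matrix $Y$ for the tuple $v$ at $z^\alpha$ is symmetric, and every real vector $\mu$ satisfies

$$\mu^{\mathsf T}Y\mu=\tilde{\mathbb E}_\alpha\Big\|\sum_{\ell,s}\mu_{\ell,s}\,\Gamma_{\pi_\xi v}(\ell,\pi_\xi s)\Big\|^2 .$$

Each coordinate $h$ of the inner sum is a sum of functions of at most $k$ unknowns. Since $|\alpha|+k\le R/2$, Lemma 2(iii) gives $\tilde{\mathbb E}[1_\alpha h^2]=\tilde{\mathbb E}[(1_\alpha h)^2]\ge0$. □

Say that $\alpha$ *forces* a bound on $z_j$ if $Z_j$ satisfies it at every extension of $\alpha$ to $W_j$. It forces a box if it forces all of its bounds. In that case $z^\alpha$ satisfies the box, and extensions of $\alpha$ force the box as well.

### 4.2 Counting nodes

**Proposition 1** *Suppose a branch-and-bound tree for $G$ proves a bound $\theta\le\tau-1$. Then at least $2^{\lfloor R/(4k)\rfloor}-1$ of its nodes branch on variables with nonempty support.*

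*Proof* We show that if $\alpha$ forces the box of a node and $|\alpha|+sk\le R/4$, then the subtree of that node contains at least $2^s-1$ such branchings. The proposition is the case of the root and the empty $\alpha$.

Use induction on the height of the subtree, and assume $s\ge1$. By Lemma 5, the node is not a leaf. Say it branches on $z_j$.

If $\alpha$ forces one of the two new bounds, apply induction to that child. Otherwise, $W_j\ne\emptyset$, and each new bound is forced by some extension of $\alpha$ to $W_j$. These extensions have size at most $|\alpha|+k$. Induction on both children gives at least $1+2(2^{s-1}-1)=2^s-1$ branchings. □

**Theorem 1** *For every $\rho\ge1$ there is $c>0$ such that the following holds for every $r$, all $d\ge d_0(\rho,r)$, and all $n\ge3d$. For every algebraic clique model of width $r$ and every minimum-degree ordering of $G_{d,n}$, a branch-and-bound tree that proves the bound $\rho\,\omega(G_{d,n})$ has at least $2^{cd/r}n$ nodes.*

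*Proof* For each block, take $H$ from Lemma 3 and let $z^*$ be optimal for $H$. Then $\tau\ge m\ge\rho\,\omega(G_{d,n})+1$. By Proposition 1, at least $2^{\lfloor R/(24r)\rfloor}-1$ nodes branch on a variable whose index tuple meets this block.

An index tuple meets at most $r$ blocks, and there are at least $n/(6d)$ blocks. So the number of nodes is at least

$$\frac{n}{6dr}\Big(2^{\lfloor R/(24r)\rfloor}-1\Big).$$

Finally, $R=\Omega(d)$ with a constant that depends only on $\rho$. □

These graphs have $d/2\le g\le d$, so the bound is also $2^{\Omega(g/r)}n$.

**Remark 1** A lower bound for a model also holds for any weaker relaxation with the same integer variables. The theta relaxation implies all independent-set inequalities, and the first Sherali–Adams level over (1) implies all odd-antihole inequalities. Theorem 1 therefore applies when any selection of these cuts, or theta itself, is added to (1) or to the conflict-Balas model. The selection may depend on vertex labels.

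**Remark 2** Some dependence on the width is necessary. With $d+2$ indices, a model can test for cliques of each size up to $d+2$. It can then add $\sum_i x_i\le\omega(G)$ to (1) whenever $\omega(G)\le d+1$, which closes the root gap.

## 5 Worst-Case Analysis for Conflict Learning

The proof of Proposition 1 uses the disjointness of sibling subtrees, which has no counterpart in a certificate. Instead, we find one partial solution after which every box can be decided by inspecting few unknowns.

### 5.1 Simplifying the boxes

A *decision tree* queries unknowns and has one child for each value in $\mathbb F_q$. We identify a leaf with the assignment $\delta$ made along its path. Write $\gamma\setminus\delta$ for the restriction of $\gamma$ to the unknowns not assigned by $\delta$.

**Lemma 6** *There is a constant $C_1=C_1(q,k)$ with the following property for large $m$. Let $\mathcal F_1,\dots,\mathcal F_N$ be families of partial solutions of size at most $k$. Then there are a partial solution $\eta$ of size at most $R/8$ and, for each family $\mathcal F_i$, a decision tree of depth at most $C_1\ln(4kN)$ whose leaves $\delta$ are of two kinds:*

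- ***dead:*** *every member of $\mathcal F_i$ disagrees with $\delta$;*
- ***live:*** *some $\gamma\in\mathcal F_i$ agrees with $\delta$ and satisfies $\gamma\setminus\delta\subseteq\eta$.*

*Proof* Put each unknown into $U$ independently with probability $p=\varepsilon/200$. By Markov's inequality, $|U|\le R/8$ with probability at least $3/4$. In that event, choose $\eta$ uniformly from $L(U)$.

**Claim 1** *There is $\kappa=\kappa(q,k)>0$ with the following property. Given $t$ nonempty partial solutions of size at most $k$ with disjoint domains, the probability that $|U|\le R/8$ and $\eta$ contains none of them is at most $e^{-\kappa t}$.*

*Proof of Claim* At most $\Lambda=k(3\Delta)^{4k+2}$ unknowns lie within distance $4k+2$ of one domain. We can therefore greedily select at least $t/\Lambda$ domains at pairwise distances greater than $4k+2$. They lie in $U$ independently, each with probability at least $p^k$.

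Condition on $U$. By Lemma 2(i) and (iv), the restrictions of $\eta$ to the selected domains inside $U$ are independent and uniform. Each equals the given partial solution with probability at least $q^{-k}$. The probability in the claim is thus at most $(1-(p/q)^k)^{t/\Lambda}$. Take $\kappa=(p/q)^k/\Lambda$. ■

Put $h_0=0$ and, for $s=1,\dots,k$,

$$t_s=\Big\lceil\frac{\ln(4kN)+h_{s-1}\ln q}{\kappa}\Big\rceil,\qquad h_s=h_{s-1}+kt_s .$$

Then $h_k\le C_1\ln(4kN)$ for a suitable $C_1$.

We build the tree for $\mathcal F_i$ in $k$ stages, without looking at $\eta$. At a current leaf $\delta$, the *residual family* consists of the restrictions $\gamma\setminus\delta$ of those $\gamma\in\mathcal F_i$ that agree with $\delta$. If it is empty, the leaf is dead. If it contains the empty assignment, the leaf is live. In both cases we stop there.

Otherwise, in stage $s$, choose a maximal subfamily with disjoint domains. If it has at least $t_s$ members, stop and call the leaf *rich*. If not, query all unknowns in these domains. By maximality, every surviving residual member loses an unknown. After $k$ stages, every leaf is therefore dead, live, or rich, and the depth is at most $h_k$.

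Each tree has at most $q^{h_{s-1}}$ rich leaves from stage $s$. A rich leaf is live if $\eta$ contains one of its residual members. By Claim 1, the probability that $|U|\le R/8$ and some rich leaf is not live is at most

$$\sum_{s=1}^k Nq^{h_{s-1}}e^{-\kappa t_s}\le\frac14 .$$

So a suitable $\eta$ exists. □

### 5.2 Analysis for certificates

We keep the setting of Section 4.

**Proposition 2** *There is $c_1=c_1(q,r)>0$ such that, for large $m$, every certificate of rank $\sigma\le c_1m$ for a bound $\theta\le\tau-1$ on $G$ has length greater than $2^{c_1m}$.*

*Proof* Suppose $B_1,\dots,B_N$ is such a certificate with $N\le2^{c_1m}$. A *violation* of a box is a partial solution $\gamma\in L(W_j)$ at which $Z_j$ violates one of the box's bounds on $z_j$. Apply Lemma 6 to the families of violations of $B_1,\dots,B_N$. This gives $\eta$ and decision trees of depth at most $h=C_1\ln(4kN)$. For small enough $c_1$ and large $m$,

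$$|\eta|+2h+(\sigma+1)k\le R/4 .$$

This inequality bounds the size of every partial solution used below.

Let $\delta$ be a leaf of the tree for a box $B$, and consider a partial solution containing both $\eta$ and $\delta$. If $\delta$ is dead, this partial solution forces $B$. If $\delta$ is live, it contains a violation of $B$.

Call a box of the certificate *reachable* if it is forced by an extension of $\eta$ of size at most $|\eta|+h$.

**Claim 2** *If a box $B$ of the certificate is forced by an extension $\alpha$ of $\eta$ of size at most $|\eta|+h+k$, then $B$ is reachable.*

*Proof of Claim* Walk down the decision tree for $B$, extending $\alpha$ whenever a new unknown is queried. We end at a leaf $\delta$ with a partial solution $\alpha'\supseteq\eta\cup\delta$ that still forces $B$. It contains no violation, so $\delta$ is dead. Its restriction $\eta\cup\delta$ is a partial solution of size at most $|\eta|+h$ that forces $B$. ■

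The last box has no bounds, so it is reachable. Let $B_i$ be the first reachable box, and let $\alpha\supseteq\eta$ force it with $|\alpha|\le|\eta|+h$.

**Case 1: $B_i$ is justified by branching on $z_j$.** Any extension of $\alpha$ to $W_j$ forces one of the two new bounds. It therefore forces an earlier box. By Claim 2, that box is reachable, a contradiction.

**Case 2: $B_i$ is justified by bounding.** Let $K$ be the set from Definition 3. We first show that $z^{\alpha'}\in K$ for every extension $\alpha'$ of $\alpha$ of size at most $|\alpha|+\sigma k$. By Lemma 5, and because $\alpha'$ forces $B_i$, only the no-good cuts need checking.

Consider the cut of an earlier box $B$. Its left side at $z^{\alpha'}$ is $\sum_j\tilde{\mathbb E}_{\alpha'}\phi_j$, where each $\phi_j$ is $Z_j$ or $1-Z_j$. Applying Lemma 5 to the members of $L(W_j)$ shows that $Z_j$ is binary. Thus $\phi_j$ is the indicator of a violation. The leaf indicators of the tree for $B$ sum to one, so

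$$\sum_j\tilde{\mathbb E}_{\alpha'}\phi_j=\sum_\delta\sum_j\tilde{\mathbb E}_{\alpha'}[1_\delta\,\phi_j]. \tag{6}$$

Every term on the right is nonnegative by Lemma 2(i).

If $\tilde{\mathbb E}_{\alpha'}1_\delta>0$, then $\alpha'\cup\delta$ is a partial solution, and so is $\eta\cup\delta$. Since $B$ is not reachable, $\delta$ is live. Hence $\alpha'\cup\delta$ contains a violation, and some $j$ has $\tilde{\mathbb E}_{\alpha'}[1_\delta\phi_j]=\tilde{\mathbb E}_{\alpha'}1_\delta$. It follows that (6) is at least $\sum_\delta\tilde{\mathbb E}_{\alpha'}1_\delta=1$, as required.

Next we show, by induction on $s\le\sigma$, that $z^{\alpha'}\in P^s(K)$ for every extension $\alpha'$ of $\alpha$ of size at most $|\alpha|+(\sigma-s)k$. The case $s=0$ was just proved. For $s\ge1$ and any integer variable $z_j$, the point $z^{\alpha'}$ is the average of the points $z^{\alpha''}$, where $\alpha''$ extends $\alpha'$ to $W_j$. These points lie in $P^{s-1}(K)$ and have integral coordinate $j$. So $z^{\alpha'}\in P^s(K)$.

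In particular, $z^\alpha\in P^\sigma(K)$, contradicting $P^\sigma(K)=\emptyset$. □

**Theorem 2** *For every $\rho\ge1$ and $r$ there is $c>0$ such that the following holds for all large $d$ and all $n\ge3d$. For every algebraic clique model of width $r$ and every minimum-degree ordering of $G_{d,n}$, a certificate of rank at most $cd$ for the bound $\rho\,\omega(G_{d,n})$ has length at least $2^{cd}$.*

*Proof* Apply Proposition 2 to a twisted pair from Lemma 3, with $z^*$ optimal for $H$, and recall that $m=\Omega(d)$. □

## 6 Worst-Case Analysis for Other Problems

Proposition 2 needs only a twisted pair with different optimal values. An algebraic model for another problem is one that attains that problem's optimal value on every input. We negate minimization objectives, and we encode an undirected edge by two opposite arcs.

In the traveling salesman problem, arcs of the input digraph cost zero and all other moves cost one. A loop marks a depot, which a model may use.

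**Theorem 3** *Consider minimum vertex cover, minimum vertex coloring, or the asymmetric traveling salesman problem with 0–1 costs. For every $r$ there is $c>0$ such that, for infinitely many $n$, some $n$-vertex instance has the following property. For every algebraic model of width $r$, a certificate of rank at most $cn$ for the optimal value has length at least $2^{cn}$.*

*Proof* Take $q=2$. By Proposition 2, it suffices to give a twisted pair on $\Theta(m)$ vertices in which $H$ has the smaller minimum.

*Vertex cover.* Use the complements $Y_b$ and $Y_0$ of $X_b$ and $X_0$, with the maps (4). Both have $4m$ vertices. By (3), only $Y_0$ has a vertex cover of size $3m$.

*Coloring.* We use the standard reduction from satisfiability [17]. Start with a triangle $\{T,F,O\}$. For each unknown $i$, add vertices $(i,0)$ and $(i,1)$ that form a triangle with $O$. For each equation $e$ and each assignment $a$ to its unknowns that violates it, attach a copy of the usual clause gadget. This gadget can be 3-colored exactly when one of the three vertices $(i,a_i+1)$ has the color of $T$.

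The graph is 3-colorable exactly when the system is solvable. Build $G$ from $A\xi=b$ and $H$ from $A\xi=0$. The twist fixes the triangle, sends $(i,t)$ to $(i,t-\xi_i)$, and sends gadget $(e,a)$ to gadget $(e,a-\xi)$. These maps preserve adjacency and have supports of size at most three.

*Traveling salesman.* We use a version of Karp's reduction [22] that does not order the edges at a vertex. Let $Y$ be $Y_b$ or $Y_0$. It has bounded degree and no isolated vertices. Create $3m$ *selector* nodes, one of them the depot. For every ordered pair of adjacent vertices $u,v$ of $Y$, create nodes $(u,v,0)$ and $(u,v,1)$. Add the arcs

$$(u,v,0)\to(u,v,1),\qquad (u,v,t)\to(v,u,t),\qquad (u,v,1)\to(u,v',0)\quad(v'\ne v).$$

Also add arcs from every selector to every node $(u,v,0)$, and from every node $(u,v,1)$ to every selector.

A Hamiltonian cycle that enters the four nodes of an edge at $(u,v,0)$ must leave at $(u,v,1)$. Otherwise the skipped node has no available predecessor or no available successor. Between consecutive selectors, the cycle thus enters edges through a single vertex $u$. These vertices form a cover of size at most $3m$.

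Conversely, take a cover of size $3m$. Starting from a new selector for each of its vertices $u$, traverse the edges at $u$. Detour through $(v,u,0)$ and $(v,u,1)$ whenever $v$ is outside the cover. This gives a Hamiltonian cycle. Hence only the digraph built from $Y_0$ has a tour of cost zero.

The twist fixes the selectors and sends $(u,v,t)$ to $(\pi_\xi u,\pi_\xi v,t)$. A fiber is specified by $t$ and the fibers of $u$ and $v$, so its support has at most six unknowns. Arcs depend only on the bits $t$ and on equalities between entries, and are therefore preserved. □

## 7 Conclusion and Future Research

Among algebraic models of bounded width, a guarantee of the form $2^{\Theta(d)}n$ is the best available for variable branching on the clique problem. The conflict-Balas model of [25] attains it. Semidefinite bounds, auxiliary integer variables, and a constant-factor optimality tolerance do not change this form. With conflict learning, the dependence on $d$ is still exponential.

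Three questions remain.

1. Our base tends to one as the width grows. Is there a single base greater than one that holds for every fixed width?
2. Does every algebraic model of bounded width need $n^{\Omega(\omega)}$ nodes when $\omega$ is the parameter?
3. Can the bounds be extended to orbital branching, or to restricted families of dense split disjunctions?
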